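# Young Diagrams and the Low-Lying Spurious States of the Generalized Hopfield Model with Strongly Correlated Patterns

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hopfield model, spurious states, Markov chains, Young diagrams, Gibbs measures

**AMS Subject Classification:** 82C32, 82B44, 60K35, 05A17

## Abstract

We determine the low-lying spurious states of Löwe's generalized Hopfield model, in which $N$ neurons store $M$ patterns generated by a Markov chain with flip probability $q$. Let $\theta<1$, let $q$ be fixed and small, and let $M\le N/(\gamma\log N)$ with $\gamma$ large. We show that the stable states with energy at most $-\frac N2(1-\theta q)$ are indexed by a sign, a position in the sequence and a Young diagram. The patterns correspond to the empty diagram, and each box of a small diagram costs about $2q^2N$. The bound $\theta<1$ is sharp. In a second regime, where $M\to\infty$, $M\le N^{1/20}$ and $q^2N/\log M\to c$, the low temperature Gibbs measure undergoes infinitely many transitions as $c$ decreases. At each of them the typical diagram gains one box.

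## 1 Introduction

The Hopfield model [Ho82] stores patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ as local minima of a quadratic energy function. For independent patterns, the basic results on how large $M$ may be are due to McEliece, Posner, Rodemich and Venkatesh [MPRV87] and to Newman [N88].

The energy also has minima that were never stored. Amit, Gutfreund and Sompolinsky [AGS85] found the mixtures, the simplest of which are the states $\operatorname{sgn}(\pm\xi^{\mu_1}\pm\xi^{\mu_2}\pm\xi^{\mu_3})$. Rigorous existence results for spurious states are given in [N88] and by Komlós and Paturi [KP88]. It is harder to show that a list of such states is complete. For independent patterns Gayrard [Ga25] has constructed a large family of mixed memories, and she states its completeness as a conjecture.

Löwe studied patterns which form a Markov chain in $\mu$, first in the standard model [Lö98] and then in a generalized one [Lö]. In the latter, the overlap vector is measured in the geometry given by the inverse covariance matrix of the chain. His results concern the storage of the patterns themselves, and he points out that several patterns might share a valley. We ask what the low valleys of this model actually are. Attractors that mix neighbouring patterns are known from Griniasty, Tsodyks and Amit [GTA93], who couple consecutive *independent* patterns. We know of no result on the spurious states of the model in [Lö].

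For strong correlations the answer is combinatorial. Each step from $\xi^\mu$ to $\xi^{\mu+1}$ flips a small fraction $q$ of the neurons. A pattern is obtained from $\xi^1$ by carrying out an initial segment of these steps. The network also remembers the results of carrying them out *in the wrong order*. If a step is performed and an earlier one is omitted, then roughly $q^2N$ neurons take part in both, and they are frustrated. The pairs of steps in conflict are the boxes of a Young diagram.

For small fixed $q$, and for up to a constant times $N/\log N$ patterns, we prove that this mechanism produces all stable states below a sharp energy threshold. We also compute their energies and show that each has a valley of its own. We then consider short sequences with $q$ of order $\sqrt{\log M/N}$, and find the exact point at which these states displace the patterns in equilibrium.

The main step is a structure theorem for linear functions of the chain whose modulus is close to one. For independent fair signs this is the theorem of Friedgut, Kalai and Naor [FKN02], and only single coordinates appear. Filmus [Fi16] showed that sums of several coordinates appear for strongly biased bits. Like him, we first round the coefficients and then bound the size of the result by the probability of two simultaneous flips. We also use an idea from [JOW15] and [RS15]: if a sum of two independent variables is nearly two-valued, then one of them is nearly constant.

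Section 2 defines the model and states the results. Section 3 contains the proofs.

## 2 The Model and the Results

Let $0<q<1/2$, $p=1-q$ and $a=1-2q$. Let $x=(x_1,\dots,x_M)$ be the Markov chain on $\{-1,1\}$ in which $x_1$ is uniform and the *bonds* $b=1,\dots,M-1$ flip independently with probability $q$. Here bond $b$ *flips* if $x_{b+1}\ne x_b$. The vectors $\xi_i=(\xi_i^1,\dots,\xi_i^M)$, $i\le N$, are independent copies of $x$.

Put $C_{\mu\nu}=a^{|\mu-\nu|}$, $G=C^{-1}$ and $m_N(\sigma)=\frac1N\sum_i\sigma_i\xi_i$. The model of [Lö] is given by
$$H_N(\sigma)=-\frac N2\langle m_N(\sigma),Gm_N(\sigma)\rangle,\qquad h_\sigma(x)=\langle Gm_N(\sigma),x\rangle,\qquad T_i\sigma=\operatorname{sgn}h_\sigma(\xi_i).$$
We call $\sigma$ *stable* if $\sigma_ih_\sigma(\xi_i)\ge0$ for all $i$. Reversing spin $i$ changes $H_N$ by
$$2\sigma_ih_\sigma(\xi_i)-\frac2N\langle\xi_i,G\xi_i\rangle=\frac2N\sum_{j\ne i}\sigma_i\sigma_j\langle\xi_j,G\xi_i\rangle.\tag{1}$$
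So all local minima of $H_N$ and all fixed points of $T$ are stable. We define the *height* $\mathcal E(\sigma)$ by
$$H_N(\sigma)=-\frac N2\big(1-q\,\mathcal E(\sigma)\big).$$

An *alternating sum* is a function $A=x_{\mu_1}-x_{\mu_2}+\dots+x_{\mu_{2k+1}}$ with $\mu_1<\dots<\mu_{2k+1}$. Equivalently, for a unique set $S$ of bonds,
$$A=x_1+\sum_{b\in S}(x_{b+1}-x_b).\tag{2}$$
An *inversion* is a pair $b<b'$ with $b\notin S$ and $b'\in S$. Put $\nu=|S|+1$. Let $\lambda$ be the partition whose parts count, for each $b'\in S$, the inversions ending in $b'$. Thus the number $|\lambda|$ of boxes is the number of inversions.

This is the classical bijection between the sets $S$ and the pairs $(\nu,\lambda)$ for which $\lambda$ has at most $\nu-1$ rows and at most $M-\nu$ columns. Only such pairs are considered below. Let $\lambda'$ be the conjugate partition, let $d$ be the length of the diagonal, and let $\alpha_k=\lambda_k-k$ and $\alpha_k'=\lambda_k'-k$ be the Frobenius coordinates. Then (2) reads
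$$A^{\nu,\lambda}=x_\nu+\sum_{k=1}^d(x_{\nu+\alpha_k+1}-x_{\nu+\alpha_k})+\sum_{k=1}^d(x_{\nu-\alpha'_k-1}-x_{\nu-\alpha'_k}).\tag{3}$$
Define
$$\sigma_i^{\nu,\lambda}=\operatorname{sgn}A^{\nu,\lambda}(\xi_i),\qquad W(\lambda)=\sum_{k=1}^d\big(2-a^{2\alpha_k+1}-a^{2\alpha_k'+1}\big).$$
The empty diagram gives $\xi^\nu$, and a single box gives $\operatorname{sgn}(\xi^{\nu-1}-\xi^\nu+\xi^{\nu+1})$. Since $|\lambda|=\sum_k(\alpha_k+\alpha_k'+1)$ and $2qja^j\le1-a^j\le2qj$, we have
$$4q|\lambda|\,(1-W(\lambda))\le W(\lambda)\le4q|\lambda|.\tag{4}$$

**Theorem 2.1** *For $0<\theta<1$ there are $q_0,\gamma,K>0$, depending only on $\theta$, with the following property. Fix $q\le q_0$ and let $M\le N/(\gamma\log N)$. Then almost surely, for all large $N$:*

1. *The configurations $\pm\sigma^{\nu,\lambda}$ with $W(\lambda)\le\theta$ are distinct fixed points of $T$ and strict local minima of $H_N$. Uniformly in these $(\nu,\lambda)$,*
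$$|\mathcal E(\sigma^{\nu,\lambda})-W(\lambda)|\le K\sqrt q\,W(\lambda)+o(1).$$
2. *Every stable $\sigma$ with $\mathcal E(\sigma)\le\theta$ equals some $\pm\sigma^{\nu,\lambda}$ with $W(\lambda)\le\theta+K\sqrt q$.*
3. *Every connected component of $\{\mathcal E\le\theta\}$, under single spin flips, contains exactly one stable configuration.*

By (4), the bottom of the landscape consists of nearly equidistant bands. For fixed $n$, sufficiently small $q$ and $M\to\infty$, the number of stable states with $|\mathcal E-4qn|<2q$ is asymptotic to $2M$ times the number of partitions of $n$.

Below any height $\theta<1$, Theorem 2.1 gives $O(M)$ stable states. At height one, both this count and the classification fail.

**Proposition 2.2** *Fix $0<q<1/2$ and let $M=o(N/\log N)$. Almost surely, for all large $N$, every configuration $\operatorname{sgn}(\xi^\mu+\xi^\nu-\xi^{\nu+1})$ with $\mu<\nu$ and $a^{\nu-\mu}\le q/2$ is a fixed point of $T$ of height less than one. These configurations are distinct, and none of them is the sign of an alternating sum or of its negative.*

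We turn to the Gibbs measure $\varrho_{N,\beta}\propto e^{-\beta H_N}$ with $\beta>1$. Let $m_\beta>0$ solve $m=\tanh\beta m$, and put
$$\Lambda=\log\frac{\cosh3\beta m_\beta}{\cosh\beta m_\beta}=\log\frac{1+3m_\beta^2}{1-m_\beta^2},\qquad I(y)=y\log y-y+1,$$
$$\Phi(u)=\max\big\{1+u\,(\Lambda y-I(y)-4\beta m_\beta^2):\ y\ge1,\ uI(y)\le1\big\}.$$
We shall see that for each $n\ge1$ the equation $\Phi(nc)=\Phi((n-1)c)$ has a unique positive solution $c_n$, and that $c_n$ decreases strictly to zero. Put $c_0=\infty$.

**Theorem 2.3** *Let $\beta>1$, $M\to\infty$, $M\le N^{1/20}$ and $q^2N/\log M\to c$, where $c_{n+1}<c<c_n$ for some $n\ge0$. Then for every $\varepsilon>0$, in probability,*
$$\varrho_{N,\beta}\Big(\max_x|h_\sigma(x)\mp m_\beta A^{\nu,\lambda}(x)|<\varepsilon\ \text{ for some sign and some }(\nu,\lambda)\text{ with }|\lambda|=n\Big)\to1.$$
*In particular, one step of $T$ takes a typical configuration to some $\pm\xi^\nu$ if $n=0$, and to a spurious configuration $\pm\sigma^{\nu,\lambda}$ with exactly $n$ boxes if $n\ge1$.*

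The first threshold is $c_1=1/I(y_*)$, where $y_*$ is the root of $I(y)=\Lambda y-4\beta m_\beta^2$ in $(1,e^\Lambda)$. It tends to $1/(2\log2-1)$ as $\beta\to\infty$.

## 3 Proofs

We first prove three lemmas about a single copy of the chain, with constants that do not depend on $M$. A uniform law of large numbers then carries them over to the network.

A function is *linear* if it has the form $\sum_\mu w_\mu x_\mu$. We write $\|\cdot\|$ for the $L^2$ norm under the law of $x$, and $\Pi$ for the orthogonal projection onto the linear functions. Let $\epsilon_b$ be the indicator that bond $b$ flips, let $\eta_b=x_bx_{b+1}$, and let $P_b$ and $E_b$ denote conditioning on $\epsilon_b=1$.

**Proof of Theorem 2.1:** Put $\theta'=(1+\theta)/2$. The constants $K$, and those implied by $O(\cdot)$, depend only on $\theta$ and may change from line to line. We assume that $q$ is small in terms of $\theta$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $q$.

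**Lemma 3.1** *There are $t<1$ and $\delta>0$, depending only on $\theta$, with the following property. If $h$ is linear and $E(|h|-1)^2\le\theta'q$, then there is $A=\pm A^{\nu,\lambda}$ with $|\lambda|\le K/q$ and*
$$P(|h-A|\ge t)\le Kq^{1+2\delta}.$$

**Proof:** *Step 1: rounding the coefficients.* Write $h=\sum w_\mu x_\mu$ and put
$$z_\mu=E\Big[\exp\Big(i\pi\sum_{j\le\mu}w_jx_j\Big)\,\Big|\,x_\mu=1\Big].$$
Then $z_1=e^{i\pi w_1}$. By symmetry and reversibility,
$$z_{\mu+1}=e^{i\pi w_{\mu+1}}(\Re z_\mu+ia\Im z_\mu),\qquad|z_{\mu+1}|^2=|z_\mu|^2-4pq(\Im z_\mu)^2.$$
Moreover $\Re z_M=E\cos\pi h\le-1+\pi^2q/2$. Hence $|z_\mu|^2\ge1-\pi^2q$ for all $\mu$, and
$$(\Im z_M)^2+4pq\sum_{\mu<M}(\Im z_\mu)^2=1-(\Re z_M)^2\le\pi^2q.$$
Write $z_\mu=\pm|z_\mu|e^{i\pi\varphi_\mu}$ with $|\varphi_\mu|\le1/2$. It follows that $\sum\varphi_\mu^2\le K$ and $\varphi_M^2\le Kq$.

By concavity of $\arctan$ on $[0,\infty)$, the argument of $\Re z_\mu+ia\Im z_\mu$ equals $\pi a_\mu\varphi_\mu$ modulo $\pi$, for some $a_\mu\in[a,1]$. So, with $\varphi_0=0$, the numbers
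$$k_\mu=w_\mu-\varphi_\mu+a_{\mu-1}\varphi_{\mu-1}$$
are integers. Put $A=\sum k_\mu x_\mu$. Then
$$h-A=u_Mx_M+\sum_{b<M}u_b(x_b-ax_{b+1}),\qquad u_\mu=\varphi_\mu+\sum_{j<\mu}a^{\mu-j-1}(a-a_j)\varphi_j.\tag{5}$$
Since $|a-a_j|\le2q$, Cauchy–Schwarz gives $|u_\mu-\varphi_\mu|\le K\sqrt q$, and Young's convolution inequality gives $\sum u_\mu^2\le K$.

We have $x_b-ax_{b+1}=-2x_{b+1}(\epsilon_b-q)$. Read from right to left, the terms of (5) are therefore martingale differences, with total conditional variance $u_M^2+4pq\sum_{b<M} u_b^2\le Kq$. Thus $E(|A|-1)^2\le Kq$. The parity of $A$ does not depend on $x$, so $A$ takes odd values, and
$$P(|A|\ne1)\le Kq.\tag{6}$$

*Step 2: the jumps are smaller than one.* Under $P_b$, the $b$-th term of (5) equals $2pu_bx_b$, and the other terms still have total second moment at most $Kq$. Also $E_b(|h|-1)^2\le\theta'$. With $s=(1+\sqrt{\theta'})/2<1$ we obtain
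$$E_b\big(|A+2pu_bx_b|-1\big)^2\le s^2.\tag{7}$$
As $A$ takes odd values, $2pu_b$ is within $s$ of an even integer. But $|2pu_b|\le1+K\sqrt q<2-s$, so $|2pu_b|\le s$. Hence all the martingale differences in (5) are bounded by $s$.

By Freedman's inequality [Fr75], a martingale with differences bounded by $s$ and total conditional variance at most $v$ has modulus at least $t$ with probability at most $2(ev/(st))^{t/s}$. Taking $t=(1+s)/2$ and $1+2\delta=t/s$ gives the asserted tail bound.

*Step 3: the sum alternates.* Put
$$U_b=x_b\sum_{j\le b}k_jx_j,\qquad V_b=x_{b+1}\sum_{j>b}k_jx_j,\qquad U_0=V_M=0.$$
The variables $U_b,\eta_b,V_b$ depend on disjoint sets of bonds, so they are independent. They satisfy
$$x_bA=U_b+\eta_bV_b,\qquad U_b=k_b+\eta_{b-1}U_{b-1},\qquad V_{b-1}=k_b+\eta_bV_b.\tag{8}$$
By (6), $P(|U_b+V_b|\ne1)\le Kq$. Take independent copies $U_b'$ and $V_b'$. If $U_b\ne U_b'$ and $V_b\ne V_b'$, the four sums formed from them take at least three values. Therefore
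$$P(U_b\ne U_b')\,P(V_b\ne V_b')\le K_1q$$
for some $K_1=K_1(\theta)$. Call a variable *concentrated* if it has an atom of mass at least $1-\sqrt{K_1q}$. For each $b$, one of $U_b$ and $V_b$ is concentrated.

Let $l\ge1$ be the first index for which $V_l$ is concentrated. By (8), the mass of the largest atom of $V_b$ is nondecreasing in $b$. So $V_b$ is concentrated for $b\ge l$, and $U_b$ is concentrated for $b<l$. In either case let $v_b$ be the most likely value.

With probability $1-O(\sqrt q)$ we have $x_lA=v_{l-1}+k_l+v_l$. By (6) this number is $\pm1$. After changing the signs of $h$ and $A$ if necessary, we may assume that it is $1$. The recursions in (8) give $k_b=v_b-v_{b-1}$ for $b<l$, and $k_b=v_{b-1}-v_b$ for $b>l$. Thus
$$A=x_l+\sum_{l\le b<M}v_b(x_{b+1}-x_b)+\sum_{b<l}v_b(x_b-x_{b+1}),\qquad P(A\ne x_l)\le K\sqrt q.\tag{9}$$

Suppose that $b\ge l$ and $v_b\ne0$, and put $\chi=x_lx_b$. The event $\{U_b+V_b=\chi,\ V_b=v_b\}$ is independent of $\epsilon_b$, and by (9) it has probability $1-O(\sqrt q)$. If it occurs and $b$ flips, then $x_bA=\chi-2v_b$. In that case
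$$|A+2pu_bx_b|-1=y-\chi\operatorname{sgn}v_b,\qquad\text{where } y=|2v_b-2pu_b|-1>0.$$
If $|v_b|\ge2$, then $y>2$, which contradicts (7). So $|v_b|=1$ and $y<2$, and (7) gives
$$y^2-2yv_ba^{b-l}+1\le s^2+K\sqrt q.$$
This forces $v_b=1$ and $1-a^{2(b-l)}\le s^2+K\sqrt q$, whence $b-l\le K/q$. For $b<l$ the same argument applies with $\chi=x_lx_{b+1}$, the roles of $U_b$ and $V_b$ exchanged, and $-u_b$ in place of $u_b$.

So (9) has the form (2). The variables and the inversions of $A$ lie in an interval of at most $K/q$ bonds. If exactly two bonds of this interval flip and they form an inversion, then $|A|=3$. Now (6) yields $|\lambda|q^2p^{K/q}\le Kq$, that is, $|\lambda|\le K/q$. $\square$

Next we compute the mean local field of a mixture exactly.

**Lemma 3.2** *Let $A=\sum k_jx_j$ with $k_j\in\{0,\pm1\}$ have an odd number of terms. Let $A_{<j}$ and $A_{>j}$ be its parts to the left and to the right of $j$. Then*
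$$\Pi\operatorname{sgn}A=\sum_jP(A_{<j}=A_{>j})\,k_jx_j.$$

**Proof:** Put $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$ and $\ell_j(f)=E[\partial_jf(x_{<j},-x_{>j})]$. Clearly $\ell_j(x_k)=\delta_{jk}$. Inserting the transition probabilities $(1+a\eta_b)/2$, we find $\ell_j(f)=E[f\psi_j]$, where
$$\psi_j=x_j\frac{1-a^2\eta_{j-1}\eta_j}{(1+a\eta_{j-1})(1+a\eta_j)}=x_j\Big(\frac1{1+a\eta_{j-1}}+\frac1{1+a\eta_j}-1\Big)\tag{10}$$
and $\eta_0=\eta_M=0$. Since $1/(1+a\eta)=(1-a\eta)/(1-a^2)$ for $\eta=\pm1$, the function $\psi_j$ is linear. Hence $\psi_j=(Gx)_j$, and $\ell_j(f)=\ell_j(\Pi f)$ is the $j$-th coefficient of $\Pi f$. Finally, $\partial_j\operatorname{sgn}A=k_j1\{A_{<j}+A_{>j}=0\}$. $\square$

**Lemma 3.3** *Let $A=A^{\nu,\lambda}$ with $n=|\lambda|\le K/q$, and let $f=\operatorname{sgn}A$. Then*

(a) $\ q^{-1}\|f-\Pi f\|^2=W(\lambda)+O(q^{3/2}n)$,

(b) $\ f(x)\,\Pi f(x)\ge1-W(\lambda)-K\sqrt q$ *for all* $x$.

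**Proof:** We may assume $n\ge1$. Let $b^-$ be the endpoint of bond $b$ nearer to $\nu$, and $b^+$ the other one. By (3),
$$A=x_\nu+\sum_{b\in D}(x_{b^+}-x_{b^-}),$$
where the set $D$ of *defects* has $d$ bonds on each side of $\nu$. Note that $d^2\le n$, so $qd\le K\sqrt q$.

For $b\in D$ let $j_b$ be the number of non-defect bonds between $\nu$ and $b$. Let $\chi_b$ be the indicator that an odd number of these flip, and put $\rho_b=E\chi_b=(1-a^{j_b})/2\le qj_b$. For $b\notin D$ let $g_b\le d$ be the number of defects beyond $b$, as seen from $\nu$. Then
$$\sum_{b\notin D}g_b=\sum_{b\in D}j_b=n-d^2.$$
Put
$$W'=4\sum_{b\in D}\rho_b(1-\rho_b)+4qd^2=\sum_{b\in D}(1-a^{2j_b})+4qd^2.$$
With $l_b=|b+\frac12-\nu|$ we have $W=\sum_D(1-a^{2l_b})$ and $\sum_Dl_b=n$. Moreover $0\le l_b-j_b\le d$ and $a^{2j_b}-a^{2l_b}=4q(l_b-j_b)(1+O(ql_b))$. Therefore
$$W'=W+O(q^2dn),\qquad q^2dn\le Kq^{3/2}n\le K\sqrt q.\tag{11}$$

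(a) Put $r=x_\nu(A-f)$. Let $Y_+$ and $Y_-$ count the flipping defects on the two sides of $\nu$, and put $Y=Y_++Y_-$ and $Z=\sum_D\epsilon_b\chi_b$. We always have $|r|\le2Y$. If $Y\le1$, then $r=2Z$. If $Y=2$ and $Z=0$, then $r=-2Y_+Y_-$. In these cases $r^2=4Z+4Y_+Y_-$. The remaining cases contribute to the expectation of either side at most
$$KE[Y^2;Y\ge3]+KE[Z(Y-1)]\le Kq^3dn.$$
Hence
$$\|A-f\|^2=4q\sum_D\rho_b+4q^2d^2+O(q^3dn).\tag{12}$$
In particular $E|r|\le Er^2\le Kq^2n\le Kq$.

The function $x_\nu$ and the functions $x_{b^-}(\epsilon_b-q)/\sqrt{pq}$ form an orthonormal basis of the linear functions. So
$$\|\Pi(A-f)\|^2=(Er)^2+\frac1{pq}\sum_b\omega_b^2,$$
where
$$\omega_b=E[rx_\nu x_{b^-}(\epsilon_b-q)]=qE_b[rx_\nu x_{b^-}]+O(q^2).$$
If $b\in D$ is the only flipping defect, then $rx_\nu x_{b^-}=-2\chi_b$. Hence $\omega_b=-2q\rho_b+O(q^2d)$ for $b\in D$.

Now let $b\notin D$. If $g_b=0$, then $\omega_b=0$ by independence. Otherwise, the bound $|r|\le2Z+2Y(Y-1)$ gives $E_b|r|\le K(qg_b+q^2n)$, so $|\omega_b|\le Kq^2g_b$. As $\sum g_b^2\le dn$, we obtain
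$$\|\Pi(A-f)\|^2=4q\sum_D\rho_b^2+O(q^3dn).$$
Since $A$ is linear, subtracting this from (12) gives $\|f-\Pi f\|^2=qW'+O(q^3dn)$. Now use (11).

(b) A *gap* is the set of bonds between two consecutive variables of $A$. There are at most $4d$ gaps. Each gap $\Gamma$ cuts $A$ into two parts. Let $B_\Gamma$ be the part with an even number of terms. If $x_j$ occurs in $A$ and $B_\Gamma=0$ for the gaps adjacent to $j$, then $A_{<j}=A_{>j}$. By Lemma 3.2,
$$\max_x|A-\Pi f|\le2\sum_\Gamma P(B_\Gamma\ne0).$$

Suppose that $\Gamma$ contains a defect $b$. Then $B_\Gamma$ is the sum of the increments $x_{e^+}-x_{e^-}$ over the defects $e$ on the other side of $\nu$, minus their sum over the non-defects $e$ between $\nu$ and $b$. The second sum vanishes if none of its bonds flips. It also vanishes if $\chi_b=0$ and no defect between $\nu$ and $b$ flips. Thus
$$P(B_\Gamma\ne0)\le qd+\rho_b+q^2dj_b.$$

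In every other gap choose a bond $e$. There $B_\Gamma$ is the sum of the increments over the defects beyond $e$, so $P(B_\Gamma\ne0)\le qg_e$. By double counting, the chosen $g_e$ add up to at most $\sum_D\min(j_b,4d)$. Altogether,
$$\max_x|A-\Pi f|\le\sum_D\big(2\rho_b+2q\min(j_b,4d)\big)+4qd^2+O(q^2dn).$$
Finally,
$$4\rho_b(1-\rho_b)-2\rho_b=a^{j_b}(1-a^{j_b})\ge2q\min(j_b,4d)\,(1-4qj_b).$$
So $\max|A-\Pi f|\le W'+O(q^2dn)$. Since $fA\ge1$, (b) follows from (11). $\square$

*Passing to the network.* Let $P_N$ and $E_N$ refer to the empirical distribution of $\xi_1,\dots,\xi_N$. Expanding a linear function $g$ as in (5) and applying Azuma's inequality gives
$$P(|g|\ge y\|g\|)\le2e^{-qy^2/4}.\tag{13}$$
We use two standard facts [V18, Sections 4.6 and 8.3]. Both hold almost surely, because $M/N\to0$ and the failure probabilities are summable.

- The sample covariance matrix of the isotropic subgaussian vectors $G^{1/2}\xi_i$ differs from the identity by $o(1)$ in operator norm.
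- $P_N-P\to0$ uniformly over intersections of two half-spaces, a class of VC dimension $O(M)$.

By truncation it follows that, uniformly over linear $g,g'$ with $\|g\|\le2$,
$$E_Ng^2=Eg^2+o(1),\qquad E_N[g\operatorname{sgn}g']=E[g\operatorname{sgn}g']+o(1).\tag{14}$$
Likewise $E_N(g^2-L)_+=E(g^2-L)_+ +o(1)$ for fixed $L$. Take $L=q^{-1-\delta}$, and use (13) together with $g^2\le L+(g^2-L)_+$ for $\|g\|=1$. We find that, for all linear $g$ and all sets $J$ of sites,
$$|J|\le Kq^{1+2\delta}N\quad\Longrightarrow\quad\frac1N\sum_{i\in J}g(\xi_i)^2\le Kq^\delta\|g\|^2.\tag{15}$$
We shall also use the identity
$$E[h_\sigma g]=\frac1N\sum_i\sigma_ig(\xi_i)\qquad\text{for linear }g.\tag{16}$$
In particular $\|h_\sigma\|^2=1-q\mathcal E(\sigma)$, and Cauchy–Schwarz and (14) give $\|h_\sigma\|\le1+o(1)$.

*Assertion 1.* We prove it with $\theta'$ in place of $\theta$. Let $W(\lambda)\le\theta'$. By (4), $|\lambda|\le KW(\lambda)/q$, so Lemma 3.3 applies. Put $\tau=\sigma^{\nu,\lambda}$ and $f=\operatorname{sgn}A^{\nu,\lambda}$. By (14) and (16), $\|h_\tau-\Pi f\|=o(1)$. Hence $q\mathcal E(\tau)=\|f-\Pi f\|^2+o(1)$, which gives the energy estimate.

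The functions $\pm f$ are distinct and depend on a number of variables that is bounded at fixed $q$. Any two of them therefore differ with probability bounded away from zero. By the uniform convergence of $P_N$, the configurations are distinct.

By Chernoff's bound, eventually every $\xi_i$ has at most $2qM+K\log N$ flips. Then (10) gives
$$\|G\xi_i\|_1\le B:=\frac{5N}{\gamma\log N}.$$
Condition on such a $\xi_i$. The variables $\tau_i\tau_j\langle\xi_j,G\xi_i\rangle$, $j\ne i$, are independent and bounded by $B$. Their second moment is $\langle\xi_i,G\xi_i\rangle\le B$. By Lemma 3.3(b), their mean $f(\xi_i)\Pi f(\xi_i)$ is at least $2\kappa$, where $\kappa=(1-\theta')/3$. Bernstein's inequality shows that
$$\frac1N\sum_{j\ne i}\tau_i\tau_j\langle\xi_j,G\xi_i\rangle\ge\kappa\tag{17}$$
except with probability $e^{-N/(KB)}\le N^{-\gamma/K}$. At fixed $q$, the number of triples $(i,\nu,\lambda)$ is at most a constant times $N^2$. For large $\gamma$, the Borel–Cantelli lemma gives (17) for all of them. By (1), $\tau$ is a strict local minimum and $\tau_ih_\tau(\xi_i)\ge\kappa$ for all $i$.

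*Assertion 2.* Let $\mathcal E(\sigma)\le\theta$ and $h=h_\sigma$. By (14) and (16),
$$\frac1N\sum_i(\sigma_i-h(\xi_i))^2=q\mathcal E(\sigma)+o(1).\tag{18}$$
Using (14) again, we get $E(|h|-1)^2\le\theta q+o(1)\le\theta'q$. So Lemma 3.1 assigns to $\sigma$ a function $A_\sigma=\pm A^{\nu,\lambda}$.

Now let $\sigma$ be stable. Put $f=\operatorname{sgn}A_\sigma$, $\tau_i=f(\xi_i)$ and $J=\{i:\sigma_i\ne\tau_i\}$. For $i\in J$, stability forces $|h(\xi_i)-A_\sigma(\xi_i)|\ge1$. Thus $|J|\le Kq^{1+2\delta}N$. By (14), (18) and the triangle inequality,
$$\|f-\Pi f\|\le\|f-h\|\le\sqrt{\theta q}+2\sqrt{|J|/N}+o(1).$$
Lemma 3.3(a) now gives $W(\lambda)\le\theta'$, so (17) applies to $\tau$.

Put $g=h_\tau-h_\sigma$. By (16),
$$\|g\|^2=\frac2N\sum_{i\in J}\tau_ig(\xi_i).$$
Each summand is at least $\kappa$, because $\tau_ih_\sigma(\xi_i)\le0$ on $J$. On the other hand, (15) and Cauchy–Schwarz bound the right side by $2\|g\|\sqrt{Kq^\delta|J|/N}$. Therefore
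$$2\kappa\,|J|/N\le\|g\|^2\le Kq^\delta|J|/N.$$
For small $q$ this forces $J=\emptyset$, so $\sigma=\tau$. The energy estimate of Assertion 1 then yields $W(\lambda)\le\theta+K\sqrt q$.

*Assertion 3.* A minimizer of $H_N$ on a component is a local minimum, hence stable.

If $\sigma$ and $\sigma'$ are neighbours in $\{\mathcal E\le\theta\}$, then $\|h_\sigma-h_{\sigma'}\|^2\le4B/N^2\to0$. Since $A_\sigma-A_{\sigma'}$ takes even values and $2t<2$, Lemma 3.1 gives
$$P(A_\sigma\ne A_{\sigma'})\le Kq^{1+2\delta}+o(1)<q.$$
A nonzero linear function is nonzero with probability at least $q$, as one sees by conditioning on the coordinates before its last variable. So $A_\sigma$ is constant on each component. By the proof of Assertion 2, it determines the stable configuration there. $\square$

**Proof of Proposition 2.2:** Let $f=\operatorname{sgn}(x_\mu+x_\nu-x_{\nu+1})$ and $k=\nu-\mu$. Lemma 3.2 gives
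$$\Pi f=px_\mu+\frac{1-a^{k+1}}2x_\nu-\frac{1-a^k}2x_{\nu+1}.$$
From this one computes
$$f\,\Pi f\ge\min(q-pa^k,\,a)\ge\min(q/2,\,a),\qquad\|f-\Pi f\|^2=pq(1-a^{2k}).$$
The proof of Assertion 1, now with $B=o(N/\log N)$, shows that these configurations are distinct fixed points of height at most $p+o(1)$.

Let $g=\pm\operatorname{sgn}A$ with $A$ alternating. Changing at most two coordinates of $x$ changes its probability by a factor of at most $q^{-4}$. Hence
$$|P(\partial_jf\ne0)-P(\partial_jg\ne0)|\le2q^{-4}P(f\ne g).$$
For the same reason, and because $g$ is symmetric in the signed terms of $A$, the numbers $P(\partial_jg\ne0)$ for the variables of $A$ agree up to a factor $q^{-4}$. The numbers $P(\partial_jf\ne0)$ are at least $q$ for the three variables of $f$, and zero otherwise.

If $P(f\ne g)$ were below a suitable $c(q)>0$, then $A$ would involve exactly these three variables and $g$ would equal $f$. This is impossible, because the signs in $f$ do not alternate. So the probability that some $f$ and some $g$ agree at all sites is at most $M^22^M(1-c(q))^N$, which is summable. $\square$

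The last proof uses the Hubbard–Stratonovich transformation, as is customary for the Hopfield model [BGP94]. It ends with a computation of the kind introduced by Derrida for the random energy model [D81].

**Proof of Theorem 2.3:** Constants may now depend on $\beta$ and $c$. Write $m=m_\beta$, $L(t)=\log\cosh\beta t$ and $\phi(t)=\beta t^2/2-L(t)$. Recall that $\beta(1-m^2)<1$, and that $\phi(t)-\phi(m)$ lies between two positive multiples of $(|t|-m)^2$. These facts give
$$\Lambda<4\beta m^2<e^\Lambda-1.$$

*Step 1: the thresholds.* The function $\Phi$ is concave, because $uI(v/u)$ is jointly convex in $(u,v)$. For $u\le1/I(e^\Lambda)$ it is linear, with slope $e^\Lambda-1-4\beta m^2>0$. Beyond this point it equals $u(\Lambda I^{-1}(1/u)-4\beta m^2)$, where $I$ is inverted on $[1,\infty)$. This expression is strictly concave and tends to $-\infty$.

Consider
$$\frac{\Phi(nc)-\Phi((n-1)c)}c=\int_{n-1}^n\Phi'(cv)\,dv.$$
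This is positive for $nc\le1/I(e^\Lambda)$. Afterwards it decreases strictly in $c$ and in $n$, and it is negative once $(n-1)c$ exceeds the maximizer of $\Phi$, or once $c$ is large. The claims about $c_n$ follow. Moreover, for $c_{n+1}<c<c_n$ the integer $n$ is the unique maximizer of $k\mapsto\Phi(kc)$ on $\{0,1,\dots\}$.

*Step 2: the transformation.* Draw $\sigma$ from $\varrho_{N,\beta}$, and add to $Gm_N(\sigma)$ an independent centred Gaussian vector with covariance $G/(\beta N)$. The expected $\ell^1$ norm of this vector is $O(M/\sqrt{qN})=o(1)$. It therefore suffices to study the resulting linear function $h$. Its coefficients have density proportional to $e^{-F}$, where
$$F=\frac{\beta N}2\|h\|^2-\sum_iL(h(\xi_i)).$$
Use the coordinates
$$h=s_0\frac{x_1+x_M}2+\sum_bs_b\frac{x_{b+1}-x_b}2.$$
If no bond flips, then $|h|=|s_0|$. If only $b$ flips, then $|h|=|s_b|$. If exactly $b<b'$ flip, then $|h|=|t_{bb'}|$, where $t_{bb'}=s_0-s_b+s_{b'}$.

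Let $N_0$, $N_b$ and $N_{bb'}$ count the sites of these three types. Denote their means by $\bar N_0$, $\bar N_b$ and $R$. Then $\bar N_j\ge\sqrt N$ for $0\le j<M$ and large $N$, and $R=(c+o(1))\log M$. Note that $N(Mq)^3\to0$. With probability tending to one, no site has three or more flips, and for all indices
$$|N_j-\bar N_j|\le\sqrt{\bar N_j}\log N,\qquad N_{bb'}\le\log^2N.$$
On this event $F=\sum_{j=0}^{M-1}F_j(s_j)+\Psi(s)$, where $F_j(t)=\beta\bar N_jt^2/2-N_jL(t)$ is even and
$$\Psi(s)=\sum_{b<b'}\Big(\frac{\beta R}2t_{bb'}^2-N_{bb'}L(t_{bb'})\Big)+O\big(N(Mq)^3\|s\|_\infty^2\big).$$
The error term is the contribution to $N\|h\|^2$ of the strings with at least three flips.

*Step 3: localization.* Put $\Delta_j=\big||s_j|-m\big|$ and $\Delta=\max_j\Delta_j$. Since $L$ is Lipschitz,
$$\bar N_j\Delta_j^2/K-K\log^2N\le F_j(s_j)-F_j(m)\le K\bar N_j\Delta_j^2+K\log^2N.$$
Also $|\Psi|\le KM^2(1+\Delta)^2\log^2N$. So $F-\sum_jF_j(m)$ is everywhere at least $\sqrt N\Delta^2/K-N^{1/9}$. It is at most $N^{1/9}$ on $\{\Delta\le1/N\}$, a set of volume at least $N^{-M}$. Consequently the probability of $\{\Delta>N^{-1/8}\}$ tends to zero.

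Assume that $\Delta\le N^{-1/8}$. Let $S$ be the set of bonds $b$ with $s_bs_0>0$, and let $(\nu,\lambda)$ correspond to $S$. Then
$$\max_x|h-\operatorname{sgn}(s_0)\,mA^{\nu,\lambda}|\le M\Delta\to0.$$
Up to an error of $3\Delta$, the number $|t_{bb'}|$ equals $3m$ if $(b,b')$ is an inversion, and $m$ otherwise. Let $X_{\nu,\lambda}$ be the sum of $N_{bb'}$ over the inversions. As $M^2N^{-1/8}\log^2N\to0$, we have, uniformly,
$$\Psi(s)=\text{const}+4\beta m^2R|\lambda|-\Lambda X_{\nu,\lambda}+o(1).$$
The $F_j$ are even. So each triple $(\pm,\nu,\lambda)$ has probability proportional, up to a uniform factor $1+o(1)$, to
$$\exp\big(\Lambda X_{\nu,\lambda}-4\beta m^2R|\lambda|\big).\tag{19}$$

*Step 4: comparison of the levels.* Let $Z_k$ be the sum of (19) over all $(\nu,\lambda)$ with $|\lambda|=k$. It has at most $M2^k$ terms, and $Z_0=M$. Each $X_{\nu,\lambda}$ is binomial with mean $kR$. For fixed $k\ge1$ and $y\ge1$, Chernoff's bound and Stirling's formula give
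$$P(X_{\nu,\lambda}\ge ykR)=M^{-kcI(y)+o(1)}.$$

By Markov's inequality, the number of terms with $X_{\nu,\lambda}\ge ykR$ is at most $M^{1-kcI(y)+o(1)}$ in probability. In particular, with probability tending to one there are none if $kcI(y)>1$.

For a lower bound, choose $\lfloor M/(k+2)\rfloor$ translates of one diagram with disjoint sets of inversions. Their counts are components of a multinomial vector, so the events $\{X_{\nu,\lambda}\ge ykR\}$ are negatively correlated. Chebyshev's inequality gives the matching lower bound when $kcI(y)<1$. Applying both bounds on a fine finite grid of values $y$, we obtain
$$\frac{\log Z_k}{\log M}\to\Phi(kc)\qquad\text{in probability}.$$

To control large $k$, fix $y>1$ with $\Lambda y<4\beta m^2$. If $k_0$ is large, then
$$\sum_{k\ge k_0}M2^ke^{-kRI(y)}\to0,\qquad\sum_{k\ge k_0}M2^ke^{-kR(4\beta m^2-\Lambda y)}\to0.$$
By the first limit and Chernoff's bound, with probability tending to one $X_{\nu,\lambda}\le y|\lambda|R$ whenever $|\lambda|\ge k_0$. By the second limit, $\sum_{k\ge k_0}Z_k\to0$ in probability. Step 1 now gives $Z_n/\sum_kZ_k\to1$, which proves the displayed assertion.

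For $\varepsilon<m$, the event in the theorem implies $T\sigma=\pm\sigma^{\nu,\lambda}$. Since all $N_j$ are positive, this configuration determines the sign and the set $S$. It is therefore a pattern, up to sign, only if $\lambda$ is empty. $\square$

**Remark 3.4** Theorem 2.1 requires strong correlations, so it does not settle the completeness problem for independent patterns. In Theorem 2.3 we have not optimized the exponent $1/20$. It would be interesting to know the typical shape of $\lambda$ when $q^2N\to0$. The weights (19) suggest a model of random Young diagrams in a sparse random environment.
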